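# How Many Averages Does Coordination Take? Low-Rank Control of Heterogeneous Linear Agents

Claude

*Autonomous unpublished manuscript*

*Abstract*—Identical linear agents that coordinate their average behavior are optimally controlled by local feedback plus a low-rank term. This paper determines how much of that structure survives when the agents are unrelated. We study state-feedback $H^2$ problems in which finite-dimensional linear agents are coupled through an $m$-dimensional sum, either penalized or constrained to vanish. For every feasible problem, $r\ge m$ dynamically filtered scalar averages bring the cost to within $O(m/r)$ of the centralized optimum, in units of the best rank-$m$ cost of coordination. The constant is absolute. If the conditioning of the coupling channel is at most $\kappa\ge2$, then $O(m\log\kappa/\varepsilon)$ averages attain the optimal cost of coordination within a factor $1+\varepsilon\le 2$. For small $\varepsilon$, linear time-invariant controllers need this many in the worst case. The upper bounds do not otherwise depend on the number, orders, or pole locations of the agents.

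## I. INTRODUCTION

A controller for a large system must limit the information that its parts exchange, and the designer needs to know what the limitation costs. For subsystems interacting through a sparse network, there are general answers. Under suitable uniformity conditions, the optimal gain decays with distance and sparse controllers are nearly optimal [3], [4].

Many systems interact through a few aggregate quantities instead, such as total power production. For these, Madjidian and Mirkin [1] advocated controllers consisting of a block-diagonal part and a low-rank part, a configuration used earlier in robust control [5]. They proved that it is exactly optimal for identical agents with a constraint on their average. The result extends to delayed and sampled communication [2], and related decompositions hold for mean-field teams [6] and network-coupled subsystems [7]. All of these results rest on symmetry. In [6], for instance, each type of agent contributes its own average. Two questions raised at the end of [1] concern what lies beyond: how to coordinate heterogeneous agents, and whether the structure can usefully be imposed when it is not optimal.

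The closest approximation results come from numerical linear algebra. A low-rank change in a Riccati equation often changes its solution by a matrix with rapidly decaying singular values [8], [9]. The rates, expressed through Zolotarev numbers [10], depend on the spectrum and non-normality of the dynamics. Some dependence of this kind is unavoidable: we show that no fixed rank makes static corrections of the local gains nearly optimal for all agents.

We prove that *dynamic* low-rank corrections obey a universal law. The setting is $H^2$ state feedback with an $m$-dimensional coordination requirement, soft or hard. Let $\mathcal C_r$ be the best cost of coordination with $r$ filtered scalar averages, and let $\mathcal C_\infty$ be the centralized one.

1) Every feasible problem satisfies $\mathcal C_r-\mathcal C_\infty\le c\,(m/r)\,\mathcal C_m$ for $r\ge m$, with an absolute constant $c$ (Theorem 3.4).
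2) If the coupling channel has conditioning at most $\kappa\ge2$, as defined in Section IV, and $0<\varepsilon\le1$, then $\mathcal C_r\le(1+\varepsilon)\mathcal C_\infty$ for $r\ge c\,m\log\kappa/\varepsilon$ (Theorem 4.2).
3) For $\varepsilon\le1/250$, this rank is necessary in the worst case up to an absolute factor, even if the diagonal part is an arbitrary linear time-invariant (LTI) controller (Theorem 4.3).

These are statements about information exchange. We do not optimize the constants or bound the orders of the filters.

Section II introduces a wind farm with unequal turbines. Section III formulates the general problem and proves the first result. Section IV proves the other two and returns to the wind farm. Section V concludes.

*Notation:* The transpose and adjoint of $Z$ are $Z'$ and $Z^*$, and $\operatorname{Re}Z:=(Z+Z^*)/2$. The spectral norm $\|Z\|$, the Frobenius norm $\|Z\|_F$, and the singular values $\sigma_1\ge\sigma_2\ge\cdots$ (padded with zeros) are taken pointwise. The spaces $L^2$, $H^2$, $H^\infty$ refer to the imaginary axis and the right half-plane, with $\|Z\|_2^2:=\frac1{2\pi}\int\|Z(\mathrm j\omega)\|_F^2\,\mathrm d\omega$. The prefix $R$ means real rational, and the rank of a rational matrix is its normal rank. We write $P_+$ for the orthogonal projection of $L^2$ onto $H^2$, and $P_-:=I-P_+$.

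A *unit* is an element of $H^\infty$ whose inverse is in $H^\infty$. A bounded, uniformly positive definite function can be factored as $W^*W$, or as $WW^*$, with a unit $W$, which is real rational if the function is. The Poisson average of $g$ at a point $s$ with $\operatorname{Re}s>0$ is $\langle g\rangle_s$. For $Z\in H^\infty$,

$$\langle\|Z-Z(s)\|_F^2\rangle_s=\langle\|Z\|_F^2\rangle_s-\|Z(s)\|_F^2.\tag{1}$$

See [11]–[13] for this background. Logarithms are natural, and $a\lesssim b$ means $a\le cb$ with an absolute constant $c$.

## II. MOTIVATING EXAMPLE: A MIXED WIND FARM

### A. Problem description

Consider $\nu$ turbines, linearized around their operating points:

$$\dot x_i=A_ix_i+B_iu_i+B_{wi}w,\qquad i=1,\dots,\nu.\tag{2}$$

Here $u_i$ is the deviation from nominal power, and the white noise $w$ drives the wind fluctuations. Each $A_i$ is Hurwitz. Each turbine seeks small variances of $u_i$ and of its loads $C_ix_i$, while the farm must maintain $\sum_iu_i=0$.

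For identical turbines, the optimal law is $u_i=F_0(x_i-x_{\rm a})$, where $F_0$ is the local LQR gain and $x_{\rm a}$ is the average state [1]. In a real farm, the turbines may differ in make and operating point. Their models may also include wind dynamics of different, possibly high, orders. An average state is then not even defined.

### B. Towards a scalable solution

One scalar signal still suffices to meet the constraint. A coordinator can broadcast the imbalance that the local laws would produce, and each turbine can cancel a fixed share of it.

This policy discards useful information. The individual states provide a forecast of the imbalance, and turbines with different dynamics benefit from different parts of that forecast. As the farm becomes more diverse, one might expect the number of signals worth broadcasting to grow without bound. We shall see in §IV-C that a bound on the peak gains of the turbines prevents this.

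## III. $H^2$ COORDINATION OF HETEROGENEOUS AGENTS

### A. Problem statement

Consider $\nu$ agents of the form (2), with measured states, arbitrary dimensions, and $A_i$ not necessarily Hurwitz. The noise $w$ has unit intensity. The matrix $B_w$ obtained by stacking the $B_{wi}$ has full column rank, which entails no loss of generality. Disturbances acting on different agents may be correlated.

Let $\mathcal J_i$ be the steady-state mean of $\|C_ix_i\|^2+\|u_i\|^2$. We assume throughout that $(A_i,B_i)$ is stabilizable and that $(C_i,A_i)$ has no unobservable imaginary modes. Then $\mathcal J_i$ has a minimum $\mathcal J_{i,\rm opt}$, attained by a stabilizing LQR gain $F_i$. Denote by $A$, $B$, $F$ the block-diagonal aggregate matrices.

The agents are coupled through the mismatch

$$e:=\sum_{i=1}^\nu(E_ix_i+D_iu_i)=Ex+Du\in\mathbb R^m.$$

For a proper, real rational, stabilizing controller $u=Kx$, let $T_{ew}$ be the closed-loop map from $w$ to $e$. The *cost of coordination* is

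$$\mathcal C:=\sum_{i=1}^\nu(\mathcal J_i-\mathcal J_{i,\rm opt})+\|T_{ew}\|_2^2.$$

In the *soft* problem, every such controller is admissible, and any penalty weight is absorbed into $e$. In the *hard* problem, admissibility also requires $T_{ew}=0$. The constraint in [1] corresponds to $e=\sum_i\mu_i(u_i-\bar Fx_i)$.

Define

$$\mathcal C_r:=\inf\{\mathcal C:\ K\text{ admissible},\ \operatorname{rank}(K-F)\le r\},$$

and let $\mathcal C_\infty$ be the infimum without the rank constraint. The problem is *feasible* if $\mathcal C_\infty<\infty$.

### B. Problem solution

*1) Reduction to an approximation problem:* Put $u=Fx+v$ and $A_F:=A+BF$. The closed-loop map from $w$ to $v$ is

$$Q=(K-F)(sI-A-BK)^{-1}B_w\in RH^2.\tag{3}$$

Conversely, given $Q\in RH^2$, let $\hat Q:=QB_w^+$, where $B_w^+$ is a left inverse of $B_w$. The Youla-type law $v=\hat Q(\dot x-Ax-Bu)$ is stabilizing and produces $Q$. Its transfer function is

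$$K=F+(I+\hat QB)^{-1}\hat Q(sI-A_F).$$

Hence the rank constraint may be imposed on $Q$ instead of $K-F$. Completion of squares [11, Ch. 14] gives

$$\mathcal C(Q)=\|Q\|_2^2+\|G+MQ\|_2^2,\tag{4}$$

where

$$G:=(E+DF)(sI-A_F)^{-1}B_w,\qquad M:=D+(E+DF)(sI-A_F)^{-1}B.$$

The hard constraint reads $G+MQ=0$. Let $U$ be a real rational unit with

$$UU^*=(I+M^*M)^{-1}.\tag{5}$$

Fix an admissible $Q_0$. In the soft problem, every admissible $Q$ equals $Q_0-UL$ for some $L\in RH^2$. In this case set

$$N:=\begin{bmatrix}I\\M\end{bmatrix}U,\qquad T:=\begin{bmatrix}Q_0\\G+MQ_0\end{bmatrix}.$$

In the hard problem, the Smith form over $RH^\infty$ [12] provides a real rational unit $[V_1\ V_2]$ such that $MV_2=0$ and $MV_1$ has full column rank. By spectral factorization, we may assume $V_2^*V_2=I$. The admissible parameters are then $Q_0-V_2L$ with $L\in RH^2$, and we set $N:=V_2$ and $T:=Q_0$. Removing the $V_2$-component of $Q_0$ preserves admissibility. Since $V_1$ has at most $m$ columns, $\mathcal C_m<\infty$ for every feasible problem.

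In both cases $N^*N=I$, and

$$\mathcal C(Q)=\|T-NL\|_2^2=\mathcal C_\infty+\|P_+(N^*T)-L\|_2^2.\tag{6}$$

Thus there is a unique optimal $Q_\star\in RH^2$, and every admissible $Q$ satisfies

$$\mathcal C(Q)-\mathcal C_\infty=\|Q-Q_\star\|_2^2+\|M(Q-Q_\star)\|_2^2.\tag{7}$$

If $Q_0$ has low rank, so does $N^*T$. Its causal part in (6), however, can have full rank. Truncating a singular value decomposition at each frequency does not resolve this, because it destroys causality.

*2) Causal low-rank approximation:* Let $\mathcal L_n$ be the set of products $\Psi\Xi$, where $\Psi\in H^\infty$ has $n$ columns and $\Xi\in H^2$. These functions may be complex and irrational. The first lemma shows that this is harmless.

*Lemma 3.1:* If $Z\in RH^2$, $W\in RH^\infty$, and $L\in\mathcal L_n$, then

$$\inf\{\|W(Z-\hat L)\|_2:\ \hat L\in RH^2,\ \operatorname{rank}\hat L\le2n\}\le\|W(Z-L)\|_2.$$

*Proof:* Write $\Psi=\Psi_1+\mathrm j\Psi_2$ and $\Xi=\Xi_1+\mathrm j\Xi_2$, where the four parts are analytic and real on the positive real axis. Taking real parts of impulse responses replaces $L$ with $\Psi_1\Xi_1-\Psi_2\Xi_2$ and does not increase the error. Each $\Xi_i$ is an $H^2$ limit of elements of $RH^2$. Each $\Psi_i$ is a bounded, almost everywhere limit of elements of $RH^\infty$, namely its Fejér means in the variable $(s-1)/(s+1)$. The products converge in $H^2$. □

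Next we estimate singular values, disregarding causality for the moment.

*Lemma 3.2:* Let $H\in L^2$ be positive semidefinite almost everywhere, $f:=\operatorname{tr}H$, and $\Phi:=2P_+H$. Then $\|\sigma_k(\Phi)\|_2\lesssim\|f\|_2/k$ for all $k\ge1$.

*Proof:* We have $\operatorname{Re}\Phi(s)=\langle H\rangle_s\ge0$. For $t>0$, the function $R:=(tI+\Phi)^{-1}$ therefore has norm at most $1/t$. Hence $\Theta:=\Phi R=I-tR$ belongs to $H^2\cap H^\infty$. The identity $\operatorname{Re}\Theta-\Theta^*\Theta=tR^*(\operatorname{Re}\Phi)R$ gives

$$0\le\operatorname{tr}\operatorname{Re}\Theta-\|\Theta\|_F^2\le t^{-1}\operatorname{tr}\operatorname{Re}\Phi.$$

Use the left inequality on the axis and the right one at $s$. By (1),

$$\langle\|\Theta-\Theta(s)\|_F^2\rangle_s\le\operatorname{tr}\operatorname{Re}\Theta(s)-\|\Theta(s)\|_F^2\le\langle f\rangle_s/t.\tag{8}$$

Put $h:=\|\Theta\|_F$. Let $h^\#(\omega)$ be the supremum of the mean oscillations of $h$ over intervals containing $\omega$, and let $f_{\max}$ be the Hardy–Littlewood maximal function of $f$. For an interval of length $a$ and center $\omega_0$, apply (8) at $s=a+\mathrm j\omega_0$. On that interval, the Poisson kernel is $\gtrsim1/a$ and $\langle f\rangle_s\lesssim f_{\max}$. Consequently, $h^\#\lesssim(f_{\max}/t)^{1/2}$.

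The Fefferman–Stein inequality [14] states that $\int h^q\le c_q\int(h^\#)^q$ for nonnegative $h\in L^2$ and $2\le q<\infty$. Together with the maximal theorem, it yields

$$\int h^{2p}\lesssim t^{-p}\int f^p,\qquad p\in\{3/2,\,3\}.$$

Suppose that $\sigma_k(\Phi)>t$ at some frequency. Then $\|\Phi x\|\ge t\|x\|$ on a $k$-dimensional subspace. For such $x$, the vector $y=(tI+\Phi)x$ satisfies $\|\Theta y\|=\|\Phi x\|\ge\|y\|/2$. Thus $h^2\ge k/4$, and

$$\operatorname{meas}\{\sigma_k(\Phi)>t\}\lesssim(kt)^{-p}\int f^p,\qquad p\in\{3/2,\,3\}.\tag{9}$$

Now split $H$ according to whether $f>kt$, and apply (9) to each part. Since $\sigma_{2k-1}(\Phi_1+\Phi_2)\le\sigma_k(\Phi_1)+\sigma_k(\Phi_2)$,

$$\operatorname{meas}\{\sigma_{2k-1}(\Phi)>2t\}\lesssim(kt)^{-3/2}\int_{f>kt}f^{3/2}+(kt)^{-3}\int_{f\le kt}f^3.$$

Integration against $8t\,\mathrm dt$ gives $\int\sigma_{2k-1}(\Phi)^2\lesssim k^{-2}\int f^2$. Even indices follow by monotonicity. □

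Lemma 3.2 provides noncausal rank-$n$ approximants with squared error $O(1/n)$. The next result achieves the same rate causally.

*Proposition 3.3:* Let $\Gamma\in L^2$, of any size, have rank at most $q$ almost everywhere. For every $n\ge1$ there is $L\in\mathcal L_{2n}$ with

$$\|P_+\Gamma-L\|_2^2\lesssim\frac qn\|\Gamma\|_2^2.$$

*Proof:* Assume $\Gamma\ne0$ and set

$$H:=\begin{bmatrix}(\Gamma\Gamma^*)^{1/2}&\Gamma\\\Gamma^*&(\Gamma^*\Gamma)^{1/2}\end{bmatrix}\ge0.$$

Its trace $f$ satisfies $f^2\le4q\|\Gamma\|_F^2$, and $2P_+\Gamma$ is a block of $\Phi:=2P_+H$. It suffices to approximate $\Phi$ from $\mathcal L_{2n}$ with squared error $\lesssim\|f\|_2^2/n$.

*Step 1 (a causal threshold).* Define $g\ge0$ on the axis by

$$g^2:=\frac1n\sum_k\min\{1,k/n\}^{3/2}\sigma_k(\Phi)^2.$$

Lemma 3.2 gives $\|g\|_2\lesssim\|f\|_2/n$. Denote the Hilbert transform, an isometry of $L^2$, by a tilde. Put $g_0:=g$, $g_{i+1}:=|\tilde g_i|$, and $\rho:=\sum_{i\ge0}2^{-i}g_i$. Then $\rho\ge g$, $|\tilde\rho|\le2\rho$, and $\|\rho\|_2\le2\|g\|_2$.

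The scalar function $\varphi:=2P_+\rho$ has real part $\rho$ on the axis, and

$$|\varphi|\le\sqrt5\operatorname{Re}\varphi,\qquad\|\varphi\|_2\lesssim\|f\|_2/n.\tag{10}$$

The first inequality extends to the half-plane by Poisson averaging. As $\varphi$ is a nonzero element of $H^2$, its real part is positive in the half-plane and almost everywhere on the axis.

For $\lambda\ge1$ define

$$\Theta_\lambda:=\Phi(\lambda\varphi I+\Phi)^{-1}=I-\lambda\varphi(\lambda\varphi I+\Phi)^{-1}.$$

The inverse has norm at most $1/(\lambda\operatorname{Re}\varphi)$. Hence $\Theta_\lambda\in H^\infty$, and on the axis

$$\sigma_k(\Theta_\lambda)\le\min\{4,\ \sigma_k(\Phi)/(\lambda\rho)\}.$$

Use the first bound for $k\le n\lambda^{-4/5}$. Over the remaining indices, the definition of $g$ gives $\sum\sigma_k(\Phi)^2\le n\lambda^{6/5}g^2$. Therefore

$$\|\Theta_\lambda\|_F^2\le17\,n\lambda^{-4/5}\quad\text{a.e.}\tag{11}$$

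*Step 2 (a triple product).* The matrices $\Phi$ and $\Theta_\lambda$ commute. The resolvent identity gives

$$\Phi(I-\Theta_1)=\varphi\Theta_1,\qquad\Phi(\Theta_\lambda-\Theta_{2\lambda})=\lambda\varphi\Theta_\lambda\Theta_{2\lambda}.$$

Telescoping $\Phi\Theta_\lambda^2$ over $\lambda=1,2,4,\dots,2^{d-1}$, we obtain

$$\Phi=\varphi\Theta_1(I+\Theta_1)+\varphi\sum_\lambda\lambda\Theta_\lambda\Theta_{2\lambda}(\Theta_\lambda+\Theta_{2\lambda})+\Phi\Theta_{2^d}^2.$$

By (10) and (11), the first term has squared $L^2$ norm $\lesssim n\|\varphi\|_2^2\lesssim\|f\|_2^2/n$. By (11), the last term satisfies the same bound for large $d$. The middle term equals $\varphi XYZ$, where

$$X:=\operatorname{row}(\lambda^{1/3}\Theta_\lambda),\quad Y:=\operatorname{diag}(\lambda^{1/3}\Theta_{2\lambda}),\quad Z:=\operatorname{col}\bigl(\lambda^{1/3}(\Theta_\lambda+\Theta_{2\lambda})\bigr).$$

These three functions are in $H^\infty$. Each has squared Frobenius norm $\lesssim n\sum_\lambda\lambda^{2/3-4/5}\lesssim n$ almost everywhere.

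*Step 3 (compression).* Let $S$ have $n$ columns and independent $\mathcal N(0,1/n)$ entries. For constant matrices $X_0$, $Y_0$,

$$\mathbb E\|X_0(I-SS')Y_0\|_F^2\le\frac3n\|X_0\|_F^2\|Y_0\|_F^2.\tag{12}$$

Indeed, $X_0SS'Y_0$ is the average of $n$ independent copies of $X_0\zeta\zeta'Y_0$, with $\zeta$ standard Gaussian. Each copy has mean $X_0Y_0$ and second moment at most $3\|X_0\|_F^2\|Y_0\|_F^2$.

Take two independent matrices $S_1$, $S_2$ of this kind, constant in frequency, and put

$$L:=\begin{bmatrix}XS_1&X(I-S_1S_1')YS_2\end{bmatrix}\begin{bmatrix}\varphi S_1'YZ\\\varphi S_2'Z\end{bmatrix}\in\mathcal L_{2n}.$$

Then $\varphi XYZ-L=\varphi X(I-S_1S_1')Y(I-S_2S_2')Z$. Applying (12) twice and integrating over frequency gives

$$\mathbb E\|\varphi XYZ-L\|_2^2\lesssim n^{-2}n^3\|\varphi\|_2^2\lesssim\|f\|_2^2/n.$$

Some realization of $S_1,S_2$ satisfies this bound. □

*3) The performance bound:* We can now state the first main result.

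*Theorem 3.4:* There is an absolute constant $c$ with the following property. In every soft or hard problem of §III-A, if $\mathcal C_k<\infty$ for some $k\ge0$, then

$$\mathcal C_{k+r}-\mathcal C_\infty\le c\,\frac{k+m}{r}\,\mathcal C_k,\qquad r\ge1.\tag{13}$$

Moreover, every feasible problem satisfies

$$\mathcal C_r-\mathcal C_\infty\le c\,\frac mr\,\mathcal C_m,\qquad r\ge m.\tag{14}$$

*Proof:* For $r<4$, (13) follows from $\mathcal C_{k+r}\le\mathcal C_k$. Otherwise put $n:=\lfloor r/4\rfloor$ and take an admissible $Q_0$ of rank at most $k$. The function $\Gamma:=N^*T$ in (6) has rank at most $k+m$, and $\|\Gamma\|_2^2\le\mathcal C(Q_0)$. By Proposition 3.3 and Lemma 3.1, the infimum of the last term of (6) over $L\in RH^2$ of rank at most $4n$ is $\lesssim(k+m)\mathcal C(Q_0)/r$. The corresponding parameters $Q$ are admissible and have rank at most $k+r$. Taking the infimum over $Q_0$ proves (13).

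For $r\ge2m$, (14) follows from (13) with $k=m$. For $m\le r<2m$, it follows from $\mathcal C_r\le\mathcal C_m$. □

*Remark 3.1 (origins of the tools):* Lemma 3.2 is a variant of the weak-type estimates for Volterra operators [15] and the noncommutative Hilbert transform [16]. Its use of the resolvent follows the classical proof of Kolmogorov's inequality. The iteration in Step 1 is a standard device in Hardy space interpolation [17], in the manner of Rubio de Francia. Random compression of matrix products is familiar from numerical linear algebra [18]. Proposition 3.3 combines these tools so as to preserve causality and bound the rank at every frequency, without a logarithmic loss. ▽

### C. Discussion

*1) Structure of the control law:* By the Smith form, a parameter $Q\in RH^2$ of rank $r$ factors as $\Psi\Xi$, where $\Psi\in RH^\infty$ has $r$ columns and $\Xi\in RH^2$. Partition $\Psi$ into block rows $\Psi_i$, and $\Xi B_w^+$ into block columns $\Xi_i$. The controller is

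$$u_i=F_ix_i+\Psi_i\bar\xi,\qquad\bar\xi:=\sum_{l=1}^\nu\Xi_l(\dot x_l-A_lx_l-B_lu_l)\in\mathbb R^r.\tag{15}$$

Each $\Xi_l$ is strictly proper, so no differentiation is needed. Every agent filters its own data, the network forms $r$ scalar sums, and every agent filters the result. Averaging remains the only global operation.

*2) Meaning of the bound:* In the soft problem, $\mathcal C_0=\|G\|_2^2$ is the penalty incurred when all agents ignore coordination. By (13), $r$ averages leave a gap to the optimum of at most $(cm/r)\,\mathcal C_0$. The constant is the same for every penalty weight and every group of agents, including unstable, lightly damped, and very high order ones.

*3) Coupled dynamics and output feedback:* Proposition 3.3 also applies to general model-matching problems, with a bound that depends on their conditioning. Below, $T_i^0$ may describe a decoupled plant under its optimal local controllers, and $T_i$ a low-rank perturbation of it.

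*Proposition 3.5:* Let $T_i,T_i^0\in RH^\infty$, $i=1,2,3$, have norms at most $\gamma$. Suppose that $T_2^*T_2\ge\gamma^{-2}I$, that $T_3T_3^*\ge\gamma^{-2}I$, and that each $T_i-T_i^0$ is in $RH^2$ and has rank at most $m$. Suppose also that $T_1^0\in RH^2$ and that $Q=0$ minimizes $\|T_1^0+T_2^0QT_3^0\|_2$ over $RH^2$. Then restricting $Q\in RH^2$ to rank at most $r\ge1$ increases the infimum of $\|T_1+T_2QT_3\|_2^2$ by

$$\lesssim\gamma^8\frac mr\sum_{i=1}^3\|T_i-T_i^0\|_2^2.$$

*Proof:* Take real rational units with $W_2^*W_2=T_2^*T_2$ and $W_3W_3^*=T_3T_3^*$. Nominal optimality means $P_+(T_2^{0*}T_1^0T_3^{0*})=0$. The excess cost of $Q$ is therefore $\|W_2QW_3+P_+\Gamma\|_2^2$, where

$$\Gamma:=W_2^{-*}\bigl(T_2^*T_1T_3^*-T_2^{0*}T_1^0T_3^{0*}\bigr)W_3^{-*}.$$

Replacing one factor at a time shows that $\operatorname{rank}\Gamma\le3m$ and $\|\Gamma\|_2\le\gamma^4\sum_i\|T_i-T_i^0\|_2$. For $r<4$, take $Q=0$. Otherwise apply Proposition 3.3 and Lemma 3.1 as before. □

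## IV. THE RANK REQUIRED FOR A PRESCRIBED ACCURACY

The bound (14) is expressed through $\mathcal C_m$, which may be much larger than $\mathcal C_\infty$. We now seek a guarantee relative to the optimum itself. This requires one more parameter.

For $\kappa\ge2$, say that a problem has *conditioning at most $\kappa$* if

- in the soft case, $\|M\|_\infty^2\le\kappa$;
- in the hard case, $M$ has a right inverse $R\in RH^\infty$ with $\|M\|_\infty^2\|R\|_\infty^2\le\kappa$.

In the hard case we rescale $e$ so that $\|R\|_\infty=1$. Then $\|M\|_\infty^2\le\kappa$ in both cases.

### A. Upper bound

By (13), it suffices to find a controller of moderate rank whose cost is within an absolute factor of $\mathcal C_\infty$. The relevant rank is set by a determinant. Put

$$k:=\lceil m\log(1+\kappa)\rceil.$$

Since $M$ has $m$ rows, the unit $U$ in (5) satisfies

$$\|U\|\le1,\qquad-\log\det UU^*\le k\tag{16}$$

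on the axis. Both inequalities extend to the half-plane, the second because $\log|\det U|$ is bounded and harmonic. From $1-x\le-\log x$ and (1) we get

$$\langle\|U-U(s)\|_F^2\rangle_s\le\operatorname{tr}\bigl(I-U(s)U(s)^*\bigr)\le k.\tag{17}$$

The same argument applies to every unit satisfying (16). The next lemma says that $U$ has a uniformly bounded causal inverse up to an error of effective rank $k$.

*Lemma 4.1:* There is $X\in H^\infty$ with $\|X\|_\infty\lesssim1$ and $\|I-UX\|_F^2\lesssim k$ almost everywhere.

*Proof:* We use the reproducing kernel thesis for Hankel operators, due to Bonsall, in the vector form of Treil [19, Thm. 1.1], transferred conformally to the half-plane. Let $\chi_s$ be the normalized reproducing kernel of scalar $H^2$, so that $\|\Gamma\chi_s\|_2^2=\langle\|\Gamma\|_F^2\rangle_s$. The theorem states that for a bounded matrix function $\Gamma$ and a *scalar* $\psi\in H^2$,

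$$\|P_-(\Gamma\psi)\|_2\le\tfrac72\|\psi\|_2\sup_s\|P_-(\Gamma\chi_s)\|_2.\tag{18}$$

We have rounded up the constant $2\sqrt{\mathrm e}$ of [19].

*Step 1.* We claim that every $Y\in H^2$ with as many rows as $U$ satisfies

$$\|P_-(U^*Y)\|_2^2\le64\sum_{i\le k}\|\sigma_i(Y)\|_2^2.\tag{19}$$

Assume $Y\ne0$, and let $\psi\in H^2$ be scalar and outer with $|\psi|^2=\frac1k\sum_{i\le k}\sigma_i(Y)^2$. Then $Y_0:=Y/\psi\in H^\infty$ and $\sum_{i\le k}\sigma_i(Y_0)^2=k$. In particular $\sigma_k(Y_0)\le1$, so the squares of the singular values of $Y_0$ that exceed one sum to at most $k$.

Let $O$ be a unit such that $OO^*$ is the function $1/\max\{1,x\}$ applied to $Y_0^*Y_0$. Then $O$ satisfies (16), and hence (17). Moreover, $Y_1:=Y_0O$ is a contraction in $H^\infty$, and $\|Y_0(I-OO^*)\|_F^2\le k$. Write

$$U^*Y=\psi U^*Y_0(I-OO^*)+\psi\Gamma,\qquad\Gamma:=U^*Y_1O^*.$$

The first term has $L^2$ norm at most $\sqrt k\|\psi\|_2$. Since $U(s)^*Y_1O(s)^*\chi_s\in H^2$, inequality (17) gives

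$$\|P_-(\Gamma\chi_s)\|_2\le\|(U-U(s))\chi_s\|_2+\|(O-O(s))\chi_s\|_2\le2\sqrt k.$$

By (18), $\|P_-(U^*Y)\|_2\le8\sqrt k\|\psi\|_2$, which is (19).

*Step 2.* Let $\mathcal W$ be the set of measurable matrix weights with $0\le H\le I$ and $\operatorname{tr}H\le k$ almost everywhere. It is convex and weak-$*$ compact. For a column $y\in H^2$, the functional

$$\phi_y(H):=64\|H^{1/2}y\|_2^2-\|P_-(U^*y)\|_2^2$$

is affine and weak-$*$ continuous. Every finite convex combination $\sum\alpha_i\phi_{y_i}$ is nonnegative somewhere on $\mathcal W$. To see this, apply (19) to $Y=\operatorname{row}(\sqrt{\alpha_i}y_i)$ and let $H$ project onto its $k$ leading left singular vectors. By the minimax theorem [20], any finitely many $\phi_y$ are then nonnegative at a common point. Compactness gives a single $H\in\mathcal W$ with $\phi_y(H)\ge0$ for all $y$.

*Step 3.* Let $p$ be the size of $U$, and let $W$ be a unit with $W^*W=H+I/p$. By Step 2, the Hankel operator $y\mapsto P_-(U^*W^{-1}y)$ has norm at most $8$. By Nehari's theorem [13], there is $X_1\in H^\infty$ with $\|U^*W^{-1}-X_1\|_\infty\le8$. For $X:=X_1W$ we obtain

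$$\|U^*-X\|\le8\sqrt2,\qquad\|U^*-X\|_F^2\le64(k+1).$$

Finally, $I-UX=(I-UU^*)+U(U^*-X)$, and $\|I-UU^*\|_F^2\le\operatorname{tr}(I-UU^*)\le k$. □

*Remark 4.1 (related results):* Simultaneous causal approximation in two norms goes back to Kaftal, Larson, and Weiss [21] and Pisier [22]. Step 2 is a separation argument of Pietsch's type. ▽

*Theorem 4.2:* There is an absolute constant $c$ such that every soft or hard problem with conditioning at most $\kappa\ge2$ satisfies

$$\mathcal C_r\le(1+\varepsilon)\,\mathcal C_\infty\qquad\text{whenever}\quad0<\varepsilon\le1,\quad r\ge c\,\frac{m\log\kappa}{\varepsilon}.$$

*Proof:* We may assume $Q_\star\ne0$. Take $X$ from Lemma 4.1 and put $\Theta:=I-UX$, so that $\|\Theta\|\lesssim1$ and $\|\Theta\|_F^2\lesssim k$. Let $S$ have $n$ columns and independent $\mathcal N(0,1/n)$ entries, and set

$$\Delta:=\Theta(I-SS')\Theta.$$

We first bound $\Delta$ at a fixed frequency, using the following result of Koltchinskii and Lounici [23, Cor. 2]. Let $\hat\Sigma$ be the sample covariance of $n$ independent centered Gaussian vectors with covariance $\Sigma\ne0$. For $t\ge1$, with probability at least $1-\exp(-t)$,

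$$\|\hat\Sigma-\Sigma\|\lesssim\|\Sigma\|(\sqrt a+a),\qquad a:=\frac{\operatorname{tr}\Sigma/\|\Sigma\|+t}{n}.$$

Stack the entrywise real and imaginary parts of $\Theta$ and $\Theta'$ into a real matrix $\Omega$. Then $\Delta$ is a sum of four blocks of $\Omega(I-SS')\Omega'$ with unimodular coefficients. Applying the result with $\Sigma=\Omega\Omega'$ gives

$$\|\Delta\|\lesssim\sqrt{(k+t)/n}+(k+t)/n$$

with the same probability. Integration of this tail yields $(\mathbb E\|\Delta\|^{2k})^{1/2k}\lesssim\sqrt{k/n}+k/n$. Choose $n$ to be a sufficiently large absolute multiple of $k$, so that the left side is at most $1/2$. By Jensen's inequality and Fubini's theorem,

$$\mathbb E\|\Delta^iQ_\star\|_2^2\le4^{-i}\|Q_\star\|_2^2,\qquad0\le i\le k.\tag{20}$$

Now put

$$Z:=\sum_{i=0}^{k-1}\Delta^iQ_\star,\qquad L:=\Theta SS'\Theta Z\in\mathcal L_n.$$

All terms share the left factor $\Theta S$, so the length of the series does not affect the rank. Since $\Theta^2=\Theta SS'\Theta+\Delta$, we have $(I-\Theta^2)Z=Q_\star-\Delta^kQ_\star-L$. As $I-\Theta=UX$, this reads

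$$U^{-1}(Q_\star-L)=X(I+\Theta)Z+U^{-1}\Delta^kQ_\star.$$

We have $\|U^{-1}\|_\infty^2\le1+\kappa\le4^k$. Thus (20) implies $\mathbb E\|U^{-1}(Q_\star-L)\|_2^2\lesssim\|Q_\star\|_2^2\le\mathcal C_\infty$. Fix a realization satisfying this bound. By Lemma 3.1 and (5), there is $\hat L\in RH^2$ of rank at most $2n$ with

$$\|Q_\star-\hat L\|_2^2+\|M(Q_\star-\hat L)\|_2^2\lesssim\mathcal C_\infty.$$

In the soft case, take $Q=\hat L$. In the hard case, take $Q=\hat L+RM(Q_\star-\hat L)$, which is admissible because $MQ=MQ_\star$. In either case (7) gives $\mathcal C_{2n+m}\lesssim\mathcal C_\infty$. Since $2n+m\lesssim m\log\kappa$, the theorem follows from (13), applied with initial rank $2n+m$. □

### B. Lower bound

For the converse, we enlarge the class of controllers. Let $\hat{\mathcal C}_r\le\mathcal C_r$ be the infimum of $\mathcal C$ over admissible $K=K_{\rm d}+K_{\rm l}$, where $K_{\rm d}$ is any proper rational matrix that is block diagonal with respect to the agents, and $\operatorname{rank}K_{\rm l}\le r$.

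The example makes the forecasting effect of §II-B explicit. Disturbances reach the mismatch with different lags, and agents can counteract them with different lags.

*Theorem 4.3:* For all $r\ge m\ge1$ and $\kappa\ge2$, there are a soft and a hard problem with conditioning at most $\kappa$, such that $0<\mathcal C_m\le\kappa\,\mathcal C_\infty$ and

$$\hat{\mathcal C}_r-\mathcal C_\infty\ge\frac1{16}\bigl(1-\kappa^{-m/(5r)}\bigr)\mathcal C_\infty.\tag{21}$$

Consequently, let $0<\varepsilon\le1/250$. If a rank $r$ ensures $\hat{\mathcal C}_r\le(1+\varepsilon)\mathcal C_\infty$ for all soft problems, or for all hard problems, with the given $m$ and $\kappa$, then

$$r\ge\frac{m\log\kappa}{160\,\varepsilon}.\tag{22}$$

*Proof:* Put $n:=\lceil4r/m\rceil\le5r/m$, $\theta:=\kappa^{1/n}$, and

$$b(s):=\frac{s-1}{s+1},\qquad\ell(s):=\frac{\sqrt2}{s+1}.$$

The functions $b^t\ell$, $t\in\mathbb Z$, form an orthonormal basis of $L^2$, and those with $t\ge0$ span $H^2$.

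*The agents.* We describe a group with a scalar mismatch $e=\sum_i\mu_iu_i$. The full problem consists of $m$ independent copies of this group.

For each $k=1,\dots,n$, the group has two agents of type $k$, called twins. Their weight is given by $2\mu_k^2=\theta^k-\theta^{k-1}$. Each has a controllable single-input pair $(A_i,B_i)$ with characteristic polynomial $(s-1)^k$, and $C_i=0$. The LQR gain reflects the poles to $-1$, so the agent's entry of $M$ is

$$\mu_k\frac{\det(sI-A_i)}{\det(sI-A_i-B_iF_i)}=\mu_kb^k.$$

This function has degree $k$, so $(F_i,A_i+B_iF_i)$ is observable. We can therefore give each agent its own scalar disturbance, with input vector chosen so that its entry of $G$ is $\theta^{(k-1)/2}b^{k-1}\ell$. The resulting soft problem has $\|M\|_\infty^2=\kappa-1$.

For the hard problem, add to each group an undisturbed agent with $A_i=-1$, $B_i=1$, $C_i=0$, and weight one. Its entry of $M$ is $1$. Hence $\|M\|_\infty^2=\kappa$, and there is a right inverse of norm one. The added agent must cancel the mismatch of the others, so its cost equals the soft penalty. The other rows of $Q_\star$, and the value $\mathcal C_\infty$, are thus the same in both problems.

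*The optimum.* Consider the column for the disturbance of an agent of type $t+1$, where $0\le t<n$. We claim that its entry in the row of a type-$k$ agent of the same group is

$$(Q_\star)_{kt}=\begin{cases}-\mu_k\theta^{-t/2}b^{t-k}\ell,&k\le t,\\0,&k>t.\end{cases}\tag{23}$$

Since $\sum_{k\le t}2\mu_k^2=\theta^t-1$, the corresponding entry of $G+MQ_\star$ in the soft problem is $\theta^{-t/2}b^t\ell$. This verifies the optimality condition $Q_\star=-P_+\bigl(M^*(G+MQ_\star)\bigr)$ for (4).

Each column costs $\theta^{-t}(\theta^t-1)+\theta^{-t}=1$, so $\mathcal C_\infty=2mn$. Taking $Q=0$ in the soft case, or using only the added agents in the hard case, gives $\mathcal C_m\le\|G\|_2^2\le\kappa\,\mathcal C_\infty$.

*The gap.* Let $K=K_{\rm d}+K_{\rm l}$ be admissible. Put $R_K:=(sI-A-BK)^{-1}$ and $R_{\rm d}:=(sI-A-BK_{\rm d})^{-1}$. By (3),

$$Q=(K_{\rm d}-F)R_{\rm d}B_w+\bigl(I+(K_{\rm d}-F)R_{\rm d}B\bigr)K_{\rm l}R_KB_w.$$

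The first term does not connect different agents, and the second has rank at most $r$. Hence the block of $Q$ from the disturbances of all first twins to the inputs of all second twins has rank at most $r$. The same holds with the twins interchanged.

Restrict either block of $Q_\star$ to $1\le k,t\le n-1$. At each frequency, up to diagonal unitary factors, it is a direct sum of $m$ copies of

$$|\ell|\,\beta\,(I-\theta^{-1/2}J)^{-1},\qquad\beta^2:=\tfrac12(1-\theta^{-1}),$$

where $J$ is the upper shift matrix. All its $m(n-1)$ singular values are at least $|\ell|\beta/2$. Also, $m(n-1)-r\ge mn/2$. By (7) and the Eckart–Young theorem,

$$\mathcal C(Q)-\mathcal C_\infty\ge\|Q-Q_\star\|_2^2\ge2\cdot\frac{mn}2\cdot\frac{\beta^2}4=\frac{1-\theta^{-1}}{16}\,\mathcal C_\infty.$$

This proves (21).

Finally, if rank $r$ ensures the factor $1+\varepsilon$, so does $\bar r:=\max\{r,m\}$. By (21),

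$$\kappa^{-m/(5\bar r)}\ge1-16\varepsilon\ge\exp(-32\varepsilon).$$

Thus $\bar r\ge m\log\kappa/(160\varepsilon)>m$. It follows that $\bar r=r$, which proves (22). □

With $\kappa=2$, inequality (21) shows that the rate $m/r$ in (14) is sharp. Letting $\kappa\to\infty$ shows that a guarantee relative to $\mathcal C_\infty$ cannot depend on $m$ and $\varepsilon$ alone.

*Remark 4.2 (static corrections do not suffice):* Take the soft example with $m=1$ and $\kappa=2$, but let $n\to\infty$ with $r$ fixed. If $K-F$ is a constant matrix of rank $r$, the columns of $Q$ stay in a fixed $r$-dimensional subspace. By (23), rows of $Q_\star$ of different types are orthogonal, and the rows of one type have total energy at most $2$. Hence

$$\|Q-Q_\star\|_2^2\ge\|Q_\star\|_2^2-2r=2\sum_{t=0}^{n-1}(1-2^{-t/n})-2r.$$

After division by $\mathcal C_\infty=2n$, the right side tends to $1-1/(2\log2)>1/4$. A static correction of any fixed rank, including one obtained from a low-rank Riccati update, therefore loses more than 25% for large $n$. The filters in (15) cannot be dispensed with. ▽

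### C. Wind farm example (cont'd)

The problem of Section II is a hard problem with $m=1$ and $e=\nu^{-1/2}\sum_iu_i$. Here $M=\nu^{-1/2}\operatorname{row}(M_i)$, where

$$M_i^{-1}=1-F_i(sI-A_i)^{-1}B_i\in RH^\infty.$$

Let $P_i:=C_i(sI-A_i)^{-1}B_i$, and suppose that $\|P_i\|_\infty\le\gamma$ for all $i$. The return difference identity reads $|M_i|^{-2}=1+P_i^*P_i$. Thus $\|M\|_\infty\le1$, and $R:=\nu^{-1/2}\operatorname{col}(M_i^{-1})$ is a right inverse with $\|R\|_\infty^2\le1+\gamma^2$.

By Theorem 4.2, for $0<\varepsilon\le1$,

$$r=O\bigl(\varepsilon^{-1}\log(2+\gamma^2)\bigr)$$

scalar averages suffice to meet the power demand exactly at a cost of coordination within a factor $1+\varepsilon$ of the optimum. This number does not depend on the size of the farm, the orders of the turbine models, or the correlation of the wind. Theorem 4.3 concerns the general class of agents and does not establish that this count is necessary for wind farms.

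## V. CONCLUDING REMARKS

The near-optimality of diagonal-plus-low-rank control follows from low-dimensional coupling and requires no similarity between the agents. For the state-feedback $H^2$ problems considered here, the worst-case loss with $r\ge m$ filtered averages is of order $m/r$, in units of $\mathcal C_m$. For conditioning at most $\kappa\ge2$ and small $\varepsilon$, the worst-case rank that an LTI controller needs for relative accuracy $\varepsilon$ is of order $m\log\kappa/\varepsilon$.

One property of the homogeneous solution has not been recovered. In [1] the design effort is independent of the number of agents, whereas our constructions use the model of the whole group and give no bound on filter order. A scalable design method with the same guarantees would be valuable. It also remains open whether a comparable law holds for the $H^\infty$ criterion, or when the averages are delayed or sampled as in [2].
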